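# High Dimensional Classification via Empirical Risk Minimization: A Proof by Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Mai and Liao that describes a linear classifier trained on a high dimensional Gaussian mixture as a rescaled oracle plus spherical noise, with coefficients computed from the training set. We give a short and complete proof built on one change of variables. By the Cauchy–Binet formula, the Hessian determinant cancels against the Jacobian of the proximal map, so that the corrected scores and the estimation noise have a joint density of at most $e^{o(n)}$ times the standard Gaussian one. The argument needs no leave-one-out estimator, Gaussian comparison theorem, message passing or limiting system of equations. The second derivative of the loss need not be bounded, positive or continuous.

## 1. Introduction

A linear classifier is commonly learned by minimizing the average of a convex loss over $n$ labelled samples of dimension $p$. When $n$ and $p$ are comparable, the solution is biased and noisy, and it depends on the samples only implicitly. For a two-class Gaussian mixture, Theorem 1 of Mai & Liao (2019) expresses the bias and the noise level through observable quantities, one of which, $\kappa$, involves the inverse Hessian at the solution. The optimality of the square loss follows from this theorem.

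Their argument is a sketch based on the leave-one-out method of El Karoui et al. (2013). Completing it requires stability estimates for the $n$ leave-one-out solutions, bounds on Taylor remainders and inverse Hessians, and a Gaussian approximation for a sum of dependent vectors. The revised version (Mai & Liao, 2020) keeps this method and assumes three continuous derivatives and a lower bound on the curvature.

The model has also been analyzed with the convex Gaussian min-max theorem (Taheri et al., 2020; Mignacco et al., 2020) and with approximate message passing (Loureiro et al., 2021). These routes lead to a deterministic system of equations, after which $\kappa$ must still be related to its solution. For single-index models, Bellec (2025a) obtained observable descriptions from Stein-type formulas, for losses with Lipschitz derivative.

Two lines of work are closest to ours. Maillard et al. (2020) and Asgari et al. (2025) apply the Kac–Rice formula to empirical risks. They evaluate the Hessian determinant through its limiting spectrum and obtain a variational problem over probability measures. Bellec (2025b; 2026) conditions on the fit, finds a Gaussian law tilted by the same determinant, and controls the summands of $\kappa$ by a weighted Stein inequality, under a strongly convex penalty. Our first Jacobian is of this Kac–Rice type, and our cancellation is a finite sample counterpart of the way the proximal map enters the convex case of Asgari et al. The vectors $g,h$ below are modelled on those of Gordon's auxiliary problem (see Thrampoulidis et al., 2018). The closing rotation argument is classical (El Karoui et al., 2013; Zhao et al., 2022).

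Our simplification is that the determinant never has to be evaluated:

- A union bound on the minors of the data matrix, with the Cauchy–Binet formula, cancels it for all losses at once.
- What remains is a Gaussian density. The theorem then follows from the concentration of Gaussian norms and quadratic forms, without identifying any limit.

Section 2 fixes the setting, Section 3 states the theorem and the idea of its proof, and Section 4 recovers the optimality of the square loss. The full proof is in the Supplementary Material.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. "With high probability" means with probability tending to one.

The samples $(\mathbf x_i,y_i)$, $i\le n$, are independent, with $y_i=\pm1$ equiprobable and $\mathbf x_i\sim\mathcal N(y_i\boldsymbol\mu,\mathbf C)$ given $y_i$. Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ and $\mathbf y=(y_i)_{i\le n}$. The oracle and the learned classifier are

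$$\boldsymbol\beta_*=2\mathbf C^{-1}\boldsymbol\mu,\qquad \hat{\boldsymbol\beta}=\operatorname*{argmin}_{\boldsymbol\beta\in\mathbb R^p}\frac1n\sum_{i=1}^n\rho(y_i\mathbf x_i^{\mathsf T}\boldsymbol\beta).$$

**Assumption 1** (Growth rate). *As $p\to\infty$, the ratio $n/p$ stays in a compact subset of $(1,\infty)$, and $\|\boldsymbol\mu\|$, $\|\mathbf C\|$, $\|\mathbf C^{-1}\|$ stay bounded.*

**Assumption 2** (Loss function). *The loss $\rho:\mathbb R\to\mathbb R$ is a fixed convex function with a second derivative at every point.*

Mai and Liao also assume throughout that the classifier is *well-behaved*. We make this precise as follows. With high probability, $\hat{\boldsymbol\beta}$ exists, is unique, and the expressions in Theorem 1 are defined; moreover $\|\hat{\boldsymbol\beta}\|=O_P(1)$.

One proviso concerns losses that are constant on some interval. For these only, we also ask that $\sqrt n/\|\mathbf c\|=O_P(1)$, with $\mathbf c$ defined below. The original argument excludes such losses, since it takes $\rho''>0$. It also takes the inverse Hessian to be bounded, which implies our proviso for $C^2$ losses (Remark 1).

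## 3. Main Result

With the margins $t_i=y_i\mathbf x_i^{\mathsf T}\hat{\boldsymbol\beta}$, define

$$\mathbf Q=\Big(\frac1n\sum_i\rho''(t_i)\mathbf x_i\mathbf x_i^{\mathsf T}\Big)^{-1},\qquad \kappa=\frac1n\sum_i\frac{\mathbf x_i^{\mathsf T}\mathbf Q\mathbf x_i/n}{1-\rho''(t_i)\mathbf x_i^{\mathsf T}\mathbf Q\mathbf x_i/n},$$

and the vectors $\mathbf c,\mathbf r,\mathbf r_c\in\mathbb R^n$ given by

$$c_i=-y_i\rho'(t_i),\qquad r_i=\mathbf x_i^{\mathsf T}\hat{\boldsymbol\beta}-\kappa c_i,\qquad \mathbf r_c=-\Big(\mathbf I_n-\frac1n\mathbf y\mathbf y^{\mathsf T}\Big)\mathbf r.$$

**Theorem 1** (Mai & Liao, 2019). *Under Assumptions 1 and 2, for a well-behaved classifier, there is a random vector $\mathbf u$, uniform on the unit sphere of $\mathbb R^p$, such that $\|\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta}\|=o_P(1)$, where*

$$\tilde{\boldsymbol\beta}=\frac1\alpha\Big(\boldsymbol\beta_*+\frac{2\sqrt p\,\|\mathbf c\|}{\mathbf c^{\mathsf T}\mathbf y}\mathbf C^{-1/2}\mathbf u\Big),\qquad \alpha=\frac{2n\,\mathbf c^{\mathsf T}\mathbf r_c}{\mathbf c^{\mathsf T}\mathbf y\,\|\mathbf r_c\|^2}.$$

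The proof also shows that $\mathbf u$ can be taken independent of $(\mathbf y,\mathbf c,\mathbf r)$, that the error is $o_P(\|\hat{\boldsymbol\beta}\|)$, and that $\mathbf c^{\mathsf T}\mathbf r_c>0$ with high probability.

Here is the idea. Let $A$ be the whitened $n\times p$ data matrix. Using the solution and its margins as coordinates for $A$ costs a Jacobian proportional to $\det(A^{\mathsf T}KA)$, where $K=\operatorname{diag}(k\rho''(t_i))$ for a scalar $k>0$. Replacing each margin by the corrected score $t_i+k\rho'(t_i)$ divides this by $\det(I+K)$. Put $\pi_i=K_i/(1+K_i)$, and let $A_J$ consist of the rows indexed by $J$. The Cauchy–Binet formula gives

$$\frac{\det(A^{\mathsf T}KA)}{\det(I+K)}=\sum_{|J|=p}\det(A_J)^2\prod_{i\in J}\pi_i\prod_{i\notin J}(1-\pi_i).\tag{1}$$

Every squared minor is at most $p!\,e^{o(n)}$. The weights add up to the probability that $n$ independent coins with biases $\pi_i$ show exactly $p$ heads. So the ratio is at most $p!\,e^{o(n)}$, however $K$ depends on $A$. For a suitable $k$, Stirling's formula absorbs $p!$ and a standard Gaussian density is left.

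## 4. Optimality

We recall how Mai and Liao deduce their main application. Let $\mathcal M_{\rm C}(\boldsymbol\beta)$ be the misclassification probability on a new sample, $\Phi$ the standard Gaussian distribution function, and $\hat{\boldsymbol\beta}_{\rm LS}$ the solution for $\rho(t)=(t-1)^2/2$.

**Corollary 1.** *In the setting of Theorem 1, with $m=\boldsymbol\mu^{\mathsf T}\mathbf C^{-1}\boldsymbol\mu$ and $\omega_0=\mathbf c^{\mathsf T}\mathbf y/\|\mathbf c\|$,*

$$\mathcal M_{\rm C}(\hat{\boldsymbol\beta})=\Phi\Big(-\frac{m\omega_0}{\sqrt{m\omega_0^2+p}}\Big)+o_P(1)\ \ge\ \mathcal M_{\rm C}(\hat{\boldsymbol\beta}_{\rm LS})-o_P(1).$$

*Proof.* For the equality, insert Theorem 1, with its relative error, into $\mathcal M_{\rm C}(\boldsymbol\beta)=\Phi(-\boldsymbol\mu^{\mathsf T}\boldsymbol\beta/\|\mathbf C^{1/2}\boldsymbol\beta\|)$. The resulting expression is nonincreasing in $\omega_0$. Since $\mathbf X\mathbf c=0$, the number $\omega_0$ is largest when $\mathbf c$ is the projection of $\mathbf y$ on $\ker\mathbf X$. That is the vector $\mathbf c$ of least squares, which is well-behaved by its closed form and Lemma 1(ii) below. ∎

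## 5. Conclusion

The stochastic description of $\hat{\boldsymbol\beta}$ follows from one density bound, whose key step is the identity (1). The method relies on Gaussian features and treats one loss at a time. Extending it to penalized problems, and to several classifiers trained on the same data, is left for future work.

---

# Supplementary Material

## A. Proof of Theorem 1

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants independent of $n$. *Exponentially small* means $O(e^{-\delta n})$ for some fixed $\delta>0$. We use the following textbook facts, the first three from Vershynin (2018).

- An $n\times p$ standard Gaussian matrix has norm $\lesssim\sqrt n$, except with exponentially small probability.
- (Hoeffding) A sum of $n$ independent $[0,1]$-valued variables deviates from its mean by at least $x$, in a given direction, with probability at most $e^{-2x^2/n}$.
- (Bernstein) Let $z$ be standard Gaussian of dimension at most $n$, and $M$ deterministic and symmetric with $\|M\|\lesssim1/n$. For fixed $\epsilon>0$, $P(|z^{\mathsf T}Mz-\operatorname{tr}M|>\epsilon)$ is exponentially small.
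- If $T$ is injective on a measurable set $S\subset\mathbb R^N$ and differentiable relative to $S$, then $\int_{T(S)}F=\int_S(F\circ T)\,|\det T'|$ for measurable $F\ge0$ (Fremlin, 2001, Theorem 263D).

### A.1. Whitening and crude bounds

Let $A$ have rows $a_i^{\mathsf T}=y_i\mathbf x_i^{\mathsf T}\mathbf C^{-1/2}$. Then $A=\mathbf 1\nu^{\mathsf T}+G$, where $\nu=\mathbf C^{-1/2}\boldsymbol\mu$ and $G$ is standard Gaussian and independent of $\mathbf y$. Put

$$\theta=\mathbf C^{1/2}\hat{\boldsymbol\beta},\quad \sigma=\|\theta\|,\quad v=\theta/\sigma,\quad d_i=-\rho'(t_i),\quad f=d/\|d\|,\quad D=\operatorname{diag}(\rho''(t_i)).$$

With $q(s)=s\rho'(s)$, the optimality condition gives

$$t=A\theta,\qquad A^{\mathsf T}d=0,\qquad \sum_iq(t_i)=-t^{\mathsf T}d=0.\tag{2}$$

**Lemma 1.** *Fix $a>0$. Except with exponentially small probability:*

*(i) $\|A\|\lesssim\sqrt n$;*

*(ii) $\|A_Jz-s\mathbf 1\|\gtrsim\sqrt n\,(\|z\|+|s|)$ for all $z\in\mathbb R^p$, $s\in\mathbb R$ and $|J|\ge p+an$;*

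*(iii) $\|A^{\mathsf T}\mathbf 1_J\|\gtrsim\sqrt{n|J|}$ for all $J$, where $\mathbf 1_J$ is the indicator vector of $J$.*

*Moreover, with high probability:*

*(iv) $\det(A_J)^2\le p!\,e^{o(n)}$ for all $|J|=p$.*

*Proof.* Item (i) follows from the first fact above.

A Gaussian vector of dimension $l\in[p,n]$, with identity covariance and any mean, has norm at most $\eta\sqrt n$ with probability at most $O(\eta)^l$, by the volume of the ball. A union bound over $J$, with $\eta$ small, gives (iii).

For (ii), first take $\|z\|=1$. By (i), only $|s|\lesssim1$ matters, and these pairs $(z,s)$ have an $\eta$-net of size $O(1/\eta)^{p+1}$. So, on (i), some $\|A_Jz-s\mathbf 1\|$ is below $\eta\sqrt n$ with probability at most $2^nO(1/\eta)^{p+1}O(\eta)^{p+an}$, which is exponentially small for small $\eta$. This gives the term in $\|z\|$. The term in $|s|$ follows from $|s|\sqrt{|J|}\le\|A_Jz-s\mathbf 1\|+\|A\|\|z\|$.

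For (iv), multiply $A_J$ on the left by an orthogonal matrix so that only its last row has nonzero mean. By Gram–Schmidt, $\det(A_J)^2$ is a product of independent $\chi^2_p,\dots,\chi^2_2$ variables and the square of a variable that is conditionally Gaussian, with variance one and mean $O(\sqrt n)$. Since
$$\mathbb E(\chi^2_l)^m=l(l+2)\cdots(l+2m-2)\le l^me^{m^2/l},$$
we get $\mathbb E\det(A_J)^{2m}\le(p!)^mn^{O(1)}$ for each fixed integer $m$. Hence some squared minor exceeds $p!\,e^{\epsilon n}$ with probability at most $2^ne^{-m\epsilon n}n^{O(1)}$. Take $m>1/\epsilon$. ∎

For a constant $L$, let $\Omega$ be the event on which the solution and the expressions in Theorem 1 are defined, items (i), (iii), (iv) hold, $\sigma\le L$, and $\|d\|\ge\sqrt n/L$.

**Lemma 2.** *We have $\liminf_nP(\Omega)\to1$ as $L\to\infty$. On $\Omega$,*

$$\sigma\gtrsim n^{-1/2},\qquad \max_iq(t_i)\gtrsim1/n,\qquad \|d\|\lesssim n.$$

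*Proof.* Below, $\eta'$ denotes quantities that tend to zero with $\eta$, uniformly in $n$.

For the first claim we need $\sqrt n/\|d\|=O_P(1)$ when $\rho$ is constant on no interval. In that case $\rho'$ has at most one zero. This zero is not the origin, since otherwise $\hat{\boldsymbol\beta}=0$, $\mathbf c=0$, and $\alpha$ is undefined. Fix $a$ with $n-p\ge3an$, and suppose $\sigma\le L$ and $\|d\|\le\eta\sqrt n$. By (i) and Markov's inequality, at least $p+an$ indices have $|t_i|\lesssim1$ and $|\rho'(t_i)|\lesssim\eta$. For small $\eta$, compactness puts these $t_i$ within $\eta'$ of the zero $t_*\ne0$ of $\rho'$. This contradicts (ii) with $(z,s)=(\theta,t_*)$.

Now work on $\Omega$ and let $J=\{i:|t_i|\le\eta\}$. If $|d_i|\le\eta$ outside $J$, then $\|d+\rho'(0)\mathbf 1_J\|\le\eta'\sqrt n$. Applying $A^{\mathsf T}$ and using (2), (i) and (iii) gives $\|\rho'(0)\mathbf 1_J\|\lesssim\eta'\sqrt n$. Thus $\|d\|\lesssim\eta'\sqrt n$, which is false for a small fixed $\eta$. So some $i$ has both $|t_i|>\eta$ and $|d_i|>\eta$. With (i) and $\sum_iq(t_i)=0$, this gives the first two bounds.

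Finally, the numbers $t_i(\rho'(t_i)-\rho'(0))$ are nonnegative and sum to $-\rho'(0)\mathbf 1^{\mathsf T}t\lesssim n$. Since $d_i$ is bounded when $|t_i|\le1$, we get $\sum_i|d_i|\lesssim n$. ∎

**Remark 1.** Let $\rho$ be $C^2$ and constant on an interval. If $\sigma\le L$ and $\|d\|\le\eta\sqrt n$, the same compactness argument gives $\rho''(t_i)\le\eta'$ for all but $p/2$ indices. Testing $A^{\mathsf T}DA$ on a vector orthogonal to the exceptional rows gives $\|\mathbf Q\|\gtrsim1/\eta'$. So $\|\mathbf Q\|=O_P(1)$ implies the proviso of Section 2.

From now on $L$ is fixed, constants may depend on it, and all statements about the data are restricted to $\Omega$. By Lemma 2 this suffices.

### A.2. The change of variables

Let $\omega_0=\mathbf 1^{\mathsf T}f$ and $b=\omega_0\nu^{\mathsf T}v$. By (2), $G^{\mathsf T}f=-\omega_0\nu$ and $f^{\mathsf T}Gv=-b$. Define $\lambda_0,\xi_0>0$ by

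$$\lambda_0-\xi_0=b,\qquad \lambda_0\xi_0=p.$$

Since $|b|\lesssim\sqrt n$, both are $\asymp\sqrt n$. So that these scalars can serve as coordinates, add independent uniform $[0,1]$ variables to $\omega_0,\lambda_0,\xi_0$, and call the results $\omega,\lambda,\xi$.

Let the columns of $U$ and $V$ be orthonormal bases of $f^\perp$ and $v^\perp$, chosen as piecewise smooth functions of $f$ and $v$. Set

$$g=Gv-\xi f,\qquad h=\lambda v-\omega\nu,\qquad Z=U^{\mathsf T}GV,\qquad k=\sigma\xi/\|d\|.$$

By Lemma 2, $1/n\lesssim k\lesssim\sigma$. The definitions of $g$ and $h$ can be rewritten as

$$t_i+k\rho'(t_i)=\sigma(g_i+\nu^{\mathsf T}v),\qquad \theta=\frac\sigma\lambda(\omega\nu+h).\tag{3}$$

Put $K=kD$, $\pi_i=K_i/(1+K_i)$ and $\Delta=\sum_i\pi_i-p$.

By (2), one margin is redundant. We drop $t_j$, where $j$ is the first index maximizing $q(t_j)$, and write $t_{-j},g_{-j}$ for the vectors without coordinate $j$. The new variables are

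$$\tau=(j,\operatorname{sign}t_j,\sigma,k,\omega),\qquad W=(g_{-j},h,Z)\in\mathbb R^{np}.$$

The parameter $\tau$ ranges over a set of measure $n^{O(1)}$ (counting measure times Lebesgue measure), on which $k\lesssim\sigma\le L$. Let $\phi$ be the standard Gaussian density on $\mathbb R^{np}$.

**Proposition 1.** *On $\Omega$, the map $(A,\omega,\lambda,\xi)\mapsto(\tau,W)$ is injective, and $v,t,f,K$ are functions of $(\tau,g_{-j},h)$ alone. The law of $(\tau,W)$, restricted to $\Omega$, has density at most*

$$\exp\Big(o(n)-\frac{g_j^2}2-\frac{2\Delta^2}n\Big)\,\phi(W),$$

*with a deterministic $o(n)$.*

*Proof.* **Injectivity.** The vector $h+\omega\nu=\lambda v$ gives $\lambda$ and $v$. Then (3) gives $t_{-j}$, since $s\mapsto s+k\rho'(s)$ is strictly increasing. Next, (2) gives $q(t_j)>0$. By convexity, $q$ takes each positive value at most once on each side of the origin, so $t_j$ is determined. We now know $d,f,K,\xi$. Finally, $Av=t/\sigma$, $A^{\mathsf T}f=0$ and $Z$ determine $A$.

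**The Gaussian factor.** We have

$$\|G\|_F^2=\|Gv\|^2+\|G^{\mathsf T}f\|^2-b^2+\|Z\|_F^2.$$

At $(\omega,\lambda,\xi)=(\omega_0,\lambda_0,\xi_0)$,

$$\|g\|^2=\|Gv\|^2+2\xi b+\xi^2,\qquad \|h\|^2=\|G^{\mathsf T}f\|^2-2\lambda b+\lambda^2,\qquad \lambda^2+\xi^2=b^2+2p,$$

so $\|G\|_F^2=\|g\|^2+\|h\|^2+\|Z\|_F^2-2p$. The added uniform variables move $g$ and $h$, which have norm $O(\sqrt n)$, by $O(1)$. The density of $(A,\omega,\lambda,\xi)$ is therefore at most

$$\phi(G)=\exp\big(p-g_j^2/2+O(\sqrt n)\big)\,\phi(W).\tag{4}$$

**The Jacobian.** The unique minimizer $\theta$ is continuous in $A$, by convexity. As $A^{\mathsf T}DA$ is invertible, a first order expansion of $A^{\mathsf T}\rho'(A\theta)=0$ shows that it is differentiable.

For a perturbation $\dot A$, put $w_1=\dot Av$ and $w_2=\dot A^{\mathsf T}f$. Then $(w_1,V^{\mathsf T}w_2,U^{\mathsf T}\dot AV)$ are orthonormal coordinates for $\dot A$, and $v^{\mathsf T}w_2=f^{\mathsf T}w_1$. Differentiating (2) gives

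$$w_1=\frac{\dot t-A\dot\theta}{\sigma},\qquad w_2=\frac{A^{\mathsf T}D\dot t}{\|d\|}.$$

As a linear map of $(\dot\theta,\dot t)\in\mathbb R^{p+n}$, this has absolute determinant $\det(A^{\mathsf T}DA)/(\sigma^n\|d\|^p)$, and it satisfies

$$v^{\mathsf T}w_2-f^{\mathsf T}w_1=\frac1{\sigma\|d\|}\sum_iq'(t_i)\dot t_i.$$

Here $|q'(t_j)|=|d_j|+|t_j|\rho''(t_j)>0$, because $t_j$ and $\rho'(t_j)$ have the same sign. Use the displayed quantity as a coordinate on both sides, in place of $\dot t_j$ and of $v^{\mathsf T}w_2$, and restrict to where it vanishes. This multiplies the determinant by $\sigma\|d\|/|q'(t_j)|$. When $w_1=0$ and $w_2=0$, we have $\dot\theta=0$, $\dot t=0$ and $\dot Z=U^{\mathsf T}\dot AV$, so the last block contributes a factor one. In terms of volume elements,

$$\mathrm dA=\frac{\det(A^{\mathsf T}DA)}{\sigma^{n-1}\|d\|^{p-1}|q'(t_j)|}\,\mathrm d\theta\,\mathrm dt_{-j}\,\mathrm dZ.$$

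Now replace, in this order, $\xi$ by $k$, then $t_i$ by $g_i$ for $i\ne j$, then $(\theta,\lambda)$ by $(\sigma,h)$. By (3) and polar coordinates,

$$\mathrm d\xi=\frac\xi k\,\mathrm dk,\qquad \mathrm dt_i=\frac{\sigma\,\mathrm dg_i}{1+K_i},\qquad \mathrm d\theta\,\mathrm d\lambda=\Big(\frac\sigma\lambda\Big)^{p-1}\mathrm d\sigma\,\mathrm dh.$$

Since $\sigma/\|d\|=k/\xi$, the total Jacobian is

$$\frac{\det(A^{\mathsf T}KA)}{\det(I+K)}\cdot(\lambda\xi)^{1-p}\cdot\frac{\xi(1+K_j)}{k^2|q'(t_j)|}.\tag{5}$$

**Cancellation.** By (1), Lemma 1(iv) and Hoeffding's inequality, the first factor of (5) is at most $p!\exp(o(n)-2\Delta^2/n)$. The second is at most $p^{1-p}$. The third is $n^{O(1)}$ by Lemma 2, since

$$\frac{1+K_j}{|q'(t_j)|}\le\frac1{|d_j|}+\frac k{|t_j|}=\frac{|t_j|+k|d_j|}{q(t_j)}.$$

Multiply by (4) and use $p!\,e^pp^{1-p}=n^{O(1)}$. ∎

Integrating the density bound gives the following rule.

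> **Transfer.** If an event has exponentially small probability when $\tau$ is fixed and $W$ is standard Gaussian, uniformly in $\tau$, then its actual probability on $\Omega$ tends to zero.

The two negative terms in the exponent give, in the same way, $g_j=o_P(\sqrt n)$ and $\Delta=o_P(n)$. Let $\nu_0$ be a deterministic unit vector with $\nu=\|\nu\|\nu_0$. By transfer,

$$\|g\|^2=n+o_P(n),\quad \mathbf 1^{\mathsf T}g=o_P(n),\quad \|h\|^2=p+o_P(n),\quad \nu_0^{\mathsf T}h=o_P(\sqrt n).\tag{6}$$

### A.3. Identifying $\kappa$

**Lemma 3.** *$\kappa/k=1+o_P(1)$.*

*Proof.* **Most weights are bounded.** Fix $\tau$ and $h$, and let $g_{-j}$ be standard Gaussian. By (3), the $t_i$, $i\ne j$, are independent, have density at most $(1+k\rho'')/\sigma$, and satisfy $|t_i|\le\sigma|g_i+\nu^{\mathsf T}v|+k|\rho'(0)|\lesssim1+|g_i|$. For $R\ge1$,

$$P(K_i>R)\le P(|t_i|>T)+\frac{2k}\sigma\int_{-T}^T\rho''(s)\,1\{k\rho''(s)>R\}\,\mathrm ds.$$

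Here $k\lesssim\sigma\le L$, and $\rho''$ is locally integrable because $\rho'$ is monotone. So the bound is uniformly small once $T$, and then $R$, are large. By Hoeffding's inequality and transfer, for each $\delta>0$ there is an $R$ such that, with high probability,

$$\#\{i:K_i>R\}\le\delta n.\tag{7}$$

**Enough weights are positive.** Take $\delta$ with $\delta n\le p/2$. Since $\Delta=o_P(n)$, the $\pi_i$ with $K_i\le R$ sum to at least $p/3$ with high probability. Hence $\sum_i\pi_i(1-\pi_i)\ge4an$ for a constant $a>0$. Let $F(s)=\sum_iK_is/(1+K_is)$, an increasing function with $F(1)=p+\Delta$. For $0<s\le2$,

$$|F(s)-F(1)|\ge\frac{|s-1|}2\sum_i\pi_i(1-\pi_i).$$

Also $\pi_i+\pi_i(1-\pi_i)\le2a+1\{K_i\ge a\}$. Thus, for each fixed $\epsilon\in(0,1)$, with high probability,

$$\#\{i:K_i\ge a\}\ge p+an+1,\qquad F(1-\epsilon)<p<F(1+\epsilon).\tag{8}$$

**Quadratic forms.** For an $n\times p$ matrix $B$ with rows $b_i^{\mathsf T}$, put

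$$M_i=\Big(\sum_{l\ne i}K_lb_lb_l^{\mathsf T}\Big)^{-1},\qquad s_i(B)=b_i^{\mathsf T}M_ib_i,\qquad N(B)=B(B^{\mathsf T}KB)^{-1}B^{\mathsf T}.$$

The Sherman–Morrison formula gives $N(B)_{ii}=s_i(B)/(1+K_is_i(B))$ and $\kappa/k=\frac1n\sum_is_i(A)$. If (8) holds and $B$ satisfies Lemma 1(i)–(ii), then $\|M_i\|\lesssim1/n$, so $s_i(B)\lesssim1$ and $\|N(B)\|\lesssim1$. These constants do not depend on $\epsilon$.

Fix $(\tau,g_{-j},h)$ such that (8) holds, and let $Z$ be standard Gaussian. By Proposition 1, $K,U,V$ are now deterministic. Adding an independent Gaussian row and column to $Z$, in the bases $[f,U]$ and $[v,V]$, produces a standard Gaussian $n\times p$ matrix $B$ with $U^{\mathsf T}BV=Z$. Then $A-B$ has rank at most three.

Apply Lemma 1 to $B$, and Bernstein's inequality to each row given the others. Except with exponentially small probability, $|s_i(B)-\operatorname{tr}M_i|\le\epsilon/3$ for all $i$. Each $M_i$ differs from $(B^{\mathsf T}KB)^{-1}$ by a matrix of rank at most one and norm $O(1/n)$. So the $s_i(B)$ lie within $\epsilon$ of one another. Moreover, $\operatorname{tr}KN(B)=p$ gives

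$$F\big(\min_is_i(B)\big)\le p\le F\big(\max_is_i(B)\big).$$

With (8), this yields $|s_i(B)-1|\le2\epsilon$ for all $i$.

If $A$ satisfies Lemma 1(i)–(ii), then $N(A)-N(B)$ has bounded rank and bounded norm, so the absolute values of its diagonal entries sum to $O(1)$. The map $s\mapsto s/(1+K_is)$ is 1-Lipschitz on $s\ge0$. By transfer, with high probability,

$$\sum_i\frac{|s_i(A)-1|}{(1+K_is_i(A))(1+K_i)}=\sum_i\Big|N(A)_{ii}-\frac1{1+K_i}\Big|\le3\epsilon n.$$

Since $\epsilon$ is arbitrary and $s_i(A)\lesssim1$, (7) gives $\frac1n\sum_i|s_i(A)-1|=o_P(1)$. ∎

### A.4. End of the proof

**The vector $\mathbf u$.** Multiplying $A$ on the right by an orthogonal matrix that fixes $\nu_0$ preserves its law, rotates $\theta$, and leaves $t$ and $\kappa$ unchanged. So the direction $u'$ of the component of $\theta$ orthogonal to $\nu_0$ is uniform on the unit sphere of $\nu_0^\perp$, and independent of $(\mathbf y,\mathbf c,\mathbf r)$. Where this direction is undefined, draw it independently. This construction is made on the whole probability space and does not involve $\Omega$.

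Let $\zeta$ be an independent copy of one coordinate of a uniform unit vector in $\mathbb R^p$. Then $\mathbf u=\zeta\nu_0+\sqrt{1-\zeta^2}\,u'$ is exactly uniform, and $\zeta=o_P(1)$. By (3), $u'$ is also the direction of the component of $h$ orthogonal to $\nu_0$. Hence (6) gives $\|h-\sqrt p\,\mathbf u\|=o_P(\sqrt n)$, and (3) gives

$$\Big\|\theta-\frac\sigma\lambda\big(\omega_0\nu+\sqrt p\,\mathbf u\big)\Big\|=o_P(\sigma).\tag{9}$$

**The scale.** The vector $-\operatorname{diag}(\mathbf y)\mathbf r_c$ is $t-\kappa d$ with its empirical mean removed. By (3),

$$t-\kappa d=\sigma\big(g+(\nu^{\mathsf T}v)\mathbf 1+(1-\kappa/k)\,\xi f\big).$$

By (6) and Lemma 3, it follows that $\|\operatorname{diag}(\mathbf y)\mathbf r_c+\sigma g\|=o_P(\sigma\sqrt n)$. Since $f^{\mathsf T}g=-b-\xi=-\lambda+O(1)$ and $\lambda\asymp\sqrt n$,

$$\|\mathbf r_c\|^2=n\sigma^2(1+o_P(1)),\qquad \mathbf c^{\mathsf T}\mathbf r_c=\sigma\lambda\|d\|(1+o_P(1)).$$

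Finally, $\|\mathbf c\|=\|d\|$ and $\mathbf c^{\mathsf T}\mathbf y=\omega_0\|d\|$, so the definition of $\tilde{\boldsymbol\beta}$ reads

$$\mathbf C^{1/2}\tilde{\boldsymbol\beta}=\frac{\|d\|\,\|\mathbf r_c\|^2}{n\,\mathbf c^{\mathsf T}\mathbf r_c}\big(\omega_0\nu+\sqrt p\,\mathbf u\big)=(1+o_P(1))\,\frac\sigma\lambda\big(\omega_0\nu+\sqrt p\,\mathbf u\big).$$

Comparing with (9) and using $\|\mathbf C^{-1}\|=O(1)$ gives $\|\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta}\|=o_P(\sigma)=o_P(1)$ on $\Omega$. Letting $L\to\infty$ proves Theorem 1. ∎
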